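# The Law of the Iterated Logarithm for Regret in Online Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning to rank seeks a good list of $K$ out of $L$ items, with clicks as the only feedback. De la Peña and Zou (2020) proposed a regret boundary with leading term $\sqrt{4K^3Ln\log\log n}$ for the general click model of Lattimore et al. (2018). We find the best boundary of this kind, including its constant. For a ranker serving boundedly many queries in each dyadic period, the minimax almost-sure value of $\limsup R_n/\sqrt{n\log\log n}$ is exactly $\sqrt{K(L-1/2)}$. The same constant is the exact price of confidence in a time-uniform bound. When users drift, a single query already makes the iterated logarithm unavoidable. We also prove the corresponding law for the adversarial $L$-armed bandit, where the constant is $\sqrt{(L-1)/2}$.

## 1. Introduction

A search engine that learns from clicks must repeatedly decide which $K$ of its $L$ items to display, and in what order. A click model describes how users react to the list. The cascade and position-based models are the standard examples. Regret counts the clicks lost relative to the best list.

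Zoghi et al. [1] gave one algorithm for both models. Lattimore et al. [2] widened the class of models and proved that TopRank has expected regret $O(\sqrt{K^3Ln\log n})$, against a lower bound of order $\sqrt{KLn}$. De la Peña and Zou [3] applied the method of mixtures [4, 5] to TopRank and stated a bound with leading term $\sqrt{4K^3Ln\log\log n}$. That bound also contains the term $\delta nKL^2$, where $\delta$ is the confidence parameter, so it is best read as a statement about sample paths at fixed confidence. It leaves open whether the iterated logarithm is necessary and what its coefficient should be.

We answer both questions for a ranker that serves several queries. Theorem 1 gives an algorithm with $K(L-1/2)$ in place of $4K^3L$. Theorem 2 shows that no smaller coefficient works for every number of queries. Theorem 3 treats a single drifting query, and Theorem 4 gives the exact law for adversarial bandits.

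The closest earlier results are high-probability bounds for adversarial bandits [6, 7] and the lower bounds in [8], which do not identify the constant. Harvey et al. [9] found the exact anytime constant for two experts with full information. Agrawal and Ramdas [10] obtained almost-sure iterated-logarithm regret for a betting strategy. We know of no earlier exact law under bandit or click feedback. Our algorithm borrows three ideas: filling slots one at a time [11], treating an ordering as an expert that recommends its first available item [12], and adding a variance bonus to exponential weights [6].

## 2. SlotRank

### 2.1. Algorithm

There are $L\ge2$ items and $K\le L$ slots. An action is a permutation $a$ of the items, and its first $K$ entries form the displayed *list*. A click model assigns to each action a joint law of clicks, which may be dependent. Let $v(a,k)$ be the probability that slot $k$ is clicked. Each item has an attractiveness $\alpha(i)\in(0,1]$, and an optimal action $a^*$ sorts the items by decreasing attractiveness. We use the assumptions of [2].

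**Assumption 1.** $v(a,k)=0$ for $k>K$.

**Assumption 2.** $a^*$ maximizes $\sum_k v(a,k)$.

**Assumption 3.** If $a(k)=i$, $\alpha(i)\ge\alpha(j)$, and $a'$ is $a$ with $i$ and $j$ exchanged, then $v(a,k)\ge\frac{\alpha(i)}{\alpha(j)}v(a',k)$.

**Assumption 4.** If $\alpha(a(k))=\alpha(a^*(k))$, then $v(a,k)\ge v(a^*,k)$.

In round $t$ the learner sees a query, chooses $A_t$, and observes the clicks $C_{t1},\dots,C_{tK}$ on the slots. The query and the click model $v_t$ may depend on the past. Each $v_t$ satisfies Assumptions 1–4, with an optimal action $a_t^*$ that depends only on the query.

The stream has *width* $Q$ if at most $Q$ distinct queries occur in each period $2^r\le t<2^{r+1}$. It is *stationary* if the query sequence is deterministic and each query always uses the same click model. The setting of [2, 3] is a stationary stream with one query.

Define the regret and the pseudo-regret by

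$$R_n=\sum_{t\le n}\sum_{k\le K}\big(v_t(a_t^*,k)-C_{tk}\big),\qquad \bar R_n=\sum_{t\le n}\sum_{k\le K}\big(v_t(a_t^*,k)-v_t(A_t,k)\big).$$

Their common expectation is the regret studied in [2, 3]. Put

$$P=\sum_{k=1}^K(L-k),\qquad D=K^2+2P=K(2L-1),\qquad \Lambda=\sqrt{D/2}=\sqrt{K(L-1/2)}.$$

The algorithm corrects an importance-weighted estimate $Z$ using its total weight $M\ge|Z|$ and a variance $J$. Let $X=M-K$ and $\zeta=Z/M$, with $0/0=0$. For $0<\theta\le1/K$, define the *score*

$$G=K\zeta+\mathbf 1\{\theta|X|\le6\}\Big(X\zeta+\frac{\theta X^2}{6}\Big)+b,\qquad b=\min\Big\{\frac{(1+\theta K)\theta J}{3},\frac4\theta\Big\}.\tag{1}$$

---

**SlotRank Algorithm**

Input: $\delta\in(0,1)$ and $h\ge1$. In round $t$, where $2^r\le t<2^{r+1}$, set

$$\ell_t=h+\log\frac1\delta+\log\log(16t),\quad \lambda_t=\min\Big\{\frac1K,\sqrt{\frac{2\ell_t}{Dt}}\Big\},\quad \eta_t=\frac1{17}\min\Big\{\frac1K,\sqrt{\frac h{2^rD}}\Big\}.$$

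1. Give each list $\tau$ probability $q_t(\tau)\propto\exp(\eta_t\sum_sG_s(\tau))$. The sum runs over earlier rounds of this period with the same query.
2. For $k=1,\dots,K$, let $U_k$ be the set of items not yet placed. Draw a **fresh** list from $q_t$, and put its first item belonging to $U_k$ in slot $k$. Write $p_t(\cdot\mid U_k)$ for the law of this item. Complete the permutation in a fixed way.
3. Observe the clicks. For every list $\tau$, compute
$$W_k(\tau)=\frac{\mathbf 1\{A_t(k)\text{ is the first item of }\tau\text{ in }U_k\}}{p_t(A_t(k)\mid U_k)},$$
$$M_t(\tau)=\sum_kW_k(\tau),\qquad Z_t(\tau)=\sum_kW_k(\tau)(2C_{tk}-1).$$
4. Let $J_t(\tau)$ be the variance of $M_t(\tau)$ under step 2. Define $G_t(\tau)$ by (1) with $\theta=\lambda_t$.

---

The sequence $\lambda_t$ is nonincreasing, and $\eta_t\le\lambda_t/17$.

### 2.2. Regret Analysis

**Theorem 1.** *There is a universal constant $c_0$ such that, on every stream of width $Q$, SlotRank satisfies*

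$$R_n\le\sqrt{K\big(L-\tfrac12\big)\,n\,\ell_n}+c_0\Big(1+\frac{QK\log L}{h}\Big)\Big(\sqrt{hKLn}+K\ell_n^2\Big)\tag{2}$$

*for all $n$ simultaneously, with probability at least $1-\delta$. The right side also bounds $ER_n$. Almost surely, (2) holds for all large $n$, so*

$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{n\log\log n}}\le\Lambda .$$

The last conclusion needs no knowledge of $Q$. If $Q$ is known, the natural choice is $h=QK\log L$.

**Theorem 2.** *For every $0<c<\Lambda$ there are $Q$, $B$ and $\delta_0>0$ such that the following hold for every algorithm.*

*(a) On some stationary stream of width $Q$, $\limsup R_n/\sqrt{n\log\log n}\ge c$ almost surely.*

*(b) For every $\delta<\delta_0$ and integer $N\ge\log^2(1/\delta)$, some stationary stream with at most $Q$ queries in total satisfies*

$$\Pr\big(R_n>c\sqrt{n\log(1/\delta)}\text{ for some }n\in[N,BN]\big)>\delta.$$

Thus $\Lambda$ is the exact coefficient for both $\log\log n$ and $\log(1/\delta)$.

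Click noise alone does not account for this law. The difference $R_n-\bar R_n$ is a martingale whose increments lie in predictable intervals of length $K$. Its iterated-logarithm constant is therefore at most $K/\sqrt2$, and the minimax constant for $\bar R_n$ is within $K/\sqrt2$ of $\Lambda$. In particular, that constant is at least $0.15\sqrt{KL}$, and is asymptotic to $\sqrt{KL}$ as $L/K\to\infty$.

Let $E_t$ denote expectation given the past and the query and click model of round $t$. Write $\langle f\rangle=\sum_\tau q_t(\tau)f(\tau)$. Let $\tau_t$ be the list of $a_t^*$, and put $\mu_t=\sum_{k\le K}(2v_t(a_t^*,k)-1)$.

**Lemma 1.** *In every round:*

*(a) $\langle Z_t\rangle=\sum_k(2C_{tk}-1)$ and $\langle M_t\rangle=K$.*

*(b) $E_tM_t(\tau)=K$ for every $\tau$, and $\langle J_t\rangle\le P$.*

*(c) $E_tZ_t(\tau_t)\ge\mu_t$.*

*Proof.* The definition of $p_t$ gives $\langle W_k\rangle=1$, which proves (a).

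Let $f(\tau,U)$ be the first item of $\tau$ in $U$. Given the first $k-1$ slots, $W_k(\tau)$ has mean $1$ and variance $1/p_t(f(\tau,U_k)\mid U_k)-1$. So the variables $W_k(\tau)-1$ are martingale differences in $k$, and their variances add. Grouping lists by their first item in $U_k$ gives

$$\sum_\tau\frac{q_t(\tau)}{p_t(f(\tau,U_k)\mid U_k)}\le|U_k|=L-k+1 .$$

This proves (b).

Only $k-1$ items are missing from $U_k$, so $f(\tau_t,U_k)$ is at least as attractive as $\tau_t(k)$. If $W_k(\tau_t)>0$, exchange these two items and apply Assumptions 3 and 4. This gives $v_t(A_t,k)\ge v_t(a_t^*,k)$. Since $W_k\ge0$ and $E_tW_k=1$, part (c) follows. ∎

## 3. Method of Mixtures

The second moment of $M$ is $K^2+J$. The next lemma shows that the score pays for $J$ simultaneously for all $\lambda\le\theta$. The mixture then has to pay only for $K^2$.

**Lemma 2.** *Suppose $|Z|\le M$, $EM=K$, $\operatorname{Var}M=J$ and $EZ\ge\mu$. For $0<\lambda\le\theta\le1/K$, the score (1) satisfies*

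$$Ee^{\lambda(\mu-G)}\le\exp\big(\lambda^2K^2/2+\lambda^3K^3/3\big).\tag{3}$$

*With $\sigma=\min\{\theta X^2/6,|X|\}$, it also satisfies*

$$G-Z\le\sigma+b,\qquad |G|\le17/\theta,\qquad G^2\le3K^2+72\sigma/\theta+12b/\theta.\tag{4}$$

*Proof.* The first bound in (4) follows from $Z=K\zeta+X\zeta$. For the other two, note that the middle term of (1) is at most $2|X|\mathbf 1\{\theta|X|\le6\}$ in absolute value, and that $b\le4/\theta$.

The middle term is also at least $-3/(2\theta)$. If $b=4/\theta$, then $G\ge K\ge\mu$ and (3) is immediate. Assume therefore that $b=(1+\theta K)\theta J/3$.

Given $X$, the score is affine in $\zeta$. By Jensen's inequality we may replace $\zeta$ by a random sign $s$ with $E[s\mid M,Z]=\zeta$. Then $E[Ms]=EZ$.

We use Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$ [13]. It holds because the derivative of $\log(1+x+x^2/3)-x+x^2/6$ has the sign of $x$. Since $\lambda\le\theta$, it gives

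$$\exp\Big(-\lambda\mathbf 1\{\theta|X|\le6\}\big(Xs+\theta X^2/6\big)\Big)\le1-\lambda Xs+\lambda\theta X^2/3$$

when $\theta|X|\le6$. Otherwise the right side is at least $1$, so the inequality still holds.

Put $u=\lambda K$ and multiply by $e^{-us}=(1-s\tanh u)\cosh u$. The right side becomes

$$\cosh u\,\Big[1-\lambda Ms+s(u-\tanh u)+\lambda X\tanh u+(1-s\tanh u)\lambda\theta X^2/3\Big].$$

Now $EX=0$ and $0\le u-\tanh u\le u^3/3$. The expectation is thus at most $e^{u^2/2}\exp(-\lambda\mu+u^3/3+\lambda b)$, which proves (3). ∎

In the rest of this section, implied constants are universal and $\lambda_n^*=\sqrt{2\ell_n/(Dn)}$.

**Lemma 3.** *Let $S_n=\sum_{t\le n}(\mu_t-G_t(\tau_t))$. The bound*

$$S_n\le\ell_n/\lambda_n^*+n\lambda_n^*K^2/2+O(\sqrt{Dn}+K\ell_n)\tag{5}$$

*holds for all $n$ with probability at least $1-\delta/2$. It also holds in expectation, and almost surely for all large $n$.*

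*Proof.* By Lemmas 1 and 2, for each integer $m\ge1$ the process

$$F_t^m=\exp\big(\lambda_mS_t-t(\lambda_m^2K^2/2+\lambda_m^3K^3/3)\big),\qquad t\le m,$$

is a supermartingale. Freeze it after time $m$. Mix these processes with probabilities

$$\pi_m\propto\frac1{m\log(16m)\,(\log\log16m)^2},$$

a discrete form of the Robbins–Siegmund measure [4]. By Ville's inequality, $\sum_m\pi_mF_n^m\le2\ell_n/\delta$ holds for all $n$ with probability at least $1-\delta/2$. It also holds eventually almost surely, since the mixture is almost surely bounded and $\ell_n\to\infty$.

Suppose it holds at $n$. The integers $m\in[n,n+n/\ell_n]$ have total mass at least a constant times $1/(\ell_n^3\log16n)$. One of them therefore satisfies $\log F_n^m\le\ell_n+O(\log\ell_n)$. For this $m$,

$$\lambda_m\le\lambda_n^*,\qquad 1/\lambda_m\le K+(1+1/\ell_n)/\lambda_n^*,\qquad n\lambda_m^2K^3\le2K\ell_n .$$

Solving for $S_n$ gives (5). The bound in expectation follows from $EF_n^n\le1$ and Jensen's inequality. ∎

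**Proof of Theorem 1.** By Lemma 1(a),

$$2R_n=S_n+\sum_{t\le n}\big(G_t(\tau_t)-\langle G_t\rangle\big)+\sum_{t\le n}\langle G_t-Z_t\rangle.\tag{6}$$

Let $\mathcal E_n=(1+QK\log L/h)(\sqrt{hKLn}+K\ell_n^2)$.

By (4), $|\eta_tG_t|\le1$. Apply the exponential-weights inequality [14] to each query in each period. There are at most $L^K$ lists, so the middle sum in (6) is at most

$$\sum_{r:\,2^r\le n}\frac{QK\log L}{\eta_{2^r}}+\sum_{t\le n}\eta_t\langle G_t^2\rangle .$$

The cap $1/K$ in $\eta_t$ is active only when $2^r\le h$. Hence the first sum is $O(\mathcal E_n)$.

Lemma 1(b) gives $\langle b_t\rangle\le(1+K\lambda_t)\lambda_tP/3$. We also have

$$\sum_{t\le n}\lambda_t\le2n\lambda_n^*,\qquad D\sum_{t\le n}\eta_t=O(\sqrt{hDn}),\qquad KP\sum_{t\le n}\lambda_t^2=O(K\ell_n\log 2n)=O(\mathcal E_n).$$

Substituting (4) into (6) now yields

$$2R_n\le S_n+\tfrac23n\lambda_n^*P+\sum_{t\le n}\xi_t+O(\mathcal E_n),\qquad \xi_t=(1+72\eta_t/\lambda_t)\langle\sigma_t\rangle.\tag{7}$$

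By Lemma 1, $\langle\sigma_t\rangle\le\langle M_t\rangle+K=2K$ and $E_t\langle\sigma_t\rangle\le\lambda_tP/6$. Thus $0\le\xi_t\le11K$, and

$$\sum_{t\le n}E_t\xi_t\le H_n:=\frac P6\sum_{t\le n}(\lambda_t+72\eta_t).$$

For $\kappa=1/(11K\sqrt{\ell_n})$ we have $E_te^{\kappa\xi_t}\le\exp(\kappa(1+\ell_n^{-1/2})E_t\xi_t)$. By Markov's inequality, except with probability $\delta/(4n^2)$,

$$\sum_{t\le n}\xi_t\le(1+\ell_n^{-1/2})H_n+\kappa^{-1}\log\frac{4n^2}{\delta}\le\tfrac13n\lambda_n^*P+O(\mathcal E_n).$$

These probabilities sum to less than $\delta/2$. The bound also holds in expectation, and eventually almost surely by Borel–Cantelli. Combining it with (5) and (7) gives, in all three senses,

$$2R_n\le\frac{\ell_n}{\lambda_n^*}+\frac{n\lambda_n^*}{2}(K^2+2P)+O(\mathcal E_n)=\sqrt{2Dn\ell_n}+O(\mathcal E_n).\qquad∎$$

## 4. Optimality and Refinements

### 4.1. Many queries

We prove Theorem 2 by making the learner pay separately for each of the $P$ pairs $(k,j)$ with $k\le K$ and $j>k$. Widely separated gaps prevent one experiment from serving several pairs.

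**Tables.** A table is a real array $w(i,k)$ whose diagonal entries $w(k,k)$ are equal. At a small scale $\beta>0$, it defines click probabilities $1/2+\beta w(a(k),k)$. On the list $e=(1,\dots,K)$ all clicks are equal. On every other list they are independent. Given gaps $g_1,\dots,g_K>0$, we use three kinds of table.

- The *reference* table is $w(i,k)=-g_k\mathbf 1\{i>k\}$.
- *Raising* it by $x\ge0$ adds $x$ to every entry.
- *Promoting* item $j>k$ to slot $k$, with strength $y>g_k$, changes $w(i,k)$ to $y-g_k$ for $i<k$ and for $i=j$. It also changes $w(j,k')$ to $0$ for $k'>k$.

Rank the items in the natural order in the first two cases. In the third, move $j$ to rank $k$. Every column is then nonincreasing in rank, and the sorted list attains the maximum of every column.

These tables are limits of admissible click models. Give the item of rank $i$ attractiveness $1-\kappa i$, and delete each click on it with probability $\kappa i$. Assumptions 1, 3 and 4 are then immediate. Before deletion, every maximizing list has the same click probabilities as the sorted list. After a promotion, it also shares the first $k$ items. The remaining slots have equal probabilities, so the sorted list loses the fewest expected clicks to deletion. Assumption 2 therefore holds for small $\kappa>0$.

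As $\kappa\to0$, the benchmark converges, and so does the law of any fixed number of rounds, uniformly over algorithms. The estimates below hold with room to spare, so we calculate with $\kappa=0$.

**Schedule.** Put $z=\sqrt D$, $z_0=\sqrt2\,c<z$ and $\gamma=P/z$. Choose $B$ so that $\log B$ is an integer larger than $2z_0/(z-z_0)$. Let $1/\varepsilon$ be a large integer.

For each $k\le K$, divide $(1,B]$ into *level-$k$ segments* $(t,t']$ with $\log(t'/t)=\varepsilon^{K-k+1}$. These partitions are nested. On a level-$k$ segment set

$$g_k=\gamma\sqrt t/(t'-t).$$

Each level-1 segment is a separate query. The interval $(0,1]$ is one more query, with all gaps equal to $1/\varepsilon$. Every gap is at least of order $1/\varepsilon$. On $(1,B]$ we have $g_k/g_{k'}=O(\varepsilon)$ whenever $k'<k$. Here and in Lemma 4, implied constants depend only on $K$, $L$, $c$ and $B$.

An *allocation* divides the length of each query among the lists. Let $\rho(t)$ be its reference regret up to time $t$, where a list $a$ incurs $\sum_kg_k\mathbf 1\{a(k)>k\}$ per unit time.

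**Scenarios.** A scenario alters the reference tables in one of two ways.

1. It raises all queries up to a query endpoint $t$ by $x$. Its *deadline* is $t$, and its *loss* is $\rho(t)+Kxt$.
2. For a level-$k$ segment $(t,t']$, it raises all queries up to $t$ by $x$, and promotes $j$ to slot $k$ with strength $y$ throughout the segment. Its deadline is $t'$, and its loss is $\rho(t')+Kxt+(y-g_k)(t'-t)$.

The loss is the scenario's regret if clicks occur at the reference frequencies.

The *cost* of a scenario is the time integral of the squared change in the displayed list's table entries. On $e$ the common change is counted once. On other lists the squares are summed over slots.

**Lemma 4.** *If $\varepsilon$ is small, every allocation admits a scenario with cost less than $1$ and loss greater than $z_0\sqrt{\text{deadline}}$.*

*Proof.* Suppose some allocation admits none, and write $\bar\rho(t)=\rho(t)/\sqrt t$.

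Scenarios of the first kind with $x=0$ give $\bar\rho(t)\le z_0$ at every query endpoint. The total time spent away from $e$ is therefore $O(\varepsilon)$. So raising by $x$ up to time $t$ costs at most $\omega x^2t$, where $1\le\omega\le1+O(\varepsilon)$. Letting $x\uparrow(\omega t)^{-1/2}$ gives

$$\bar\rho(t)+K/\sqrt\omega\le z_0.\tag{8}$$

Fix a level-$K$ segment $(t_0,t_1]$. Set $s=z_0-\bar\rho(t_0)+A\varepsilon$ and $\psi=s+\gamma$, where $A$ is a large constant. By (8), $K\le s<z$ for small $\varepsilon$.

For a level-$k$ segment $I=(t,t']\subseteq(t_0,t_1]$ and an item $j>k$, consider the scenario of the second kind with

$$x=\frac K{\omega\psi\sqrt t},\qquad y=\frac{\sqrt t\,(\psi^2-K^2)}{\psi\,(t'-t)} .$$

We have $y>g_k$ because $\psi s>K^2$. For large $A$, the loss is at least

$$\rho(t_0)+\sqrt t\,\big(s-K(1-1/\omega)\big)>z_0\sqrt{t_1}.$$

The cost must therefore be at least $1$. Raising contributes at most $K^2/\psi^2$ to it.

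Let $m_{Ikj}$ be the time in $I$ during which slot $k$ shows $j$, and put $\rho_I=\rho(t')-\rho(t)$. The promotion contributes to the cost in three ways.

- Showing $j$ in slot $k$ contributes $y^2m_{Ikj}$.
- Showing an item $i<k$ in slot $k$ forces $a(k')>k'$ for some $k'<k$. This occupies time $O(\varepsilon)\rho_I/g_k$, at cost at most $y^2$ per unit time.
- Showing $j$ in a slot $k<k'<j$ has cost $g_{k'}^2$ and reference regret $g_{k'}$ per unit time. This contributes $O(\varepsilon)g_k\rho_I\le O(\varepsilon)y^2\rho_I/g_k$.

It follows that $y^2(m_{Ikj}+O(\varepsilon)\rho_I/g_k)\ge1-K^2/\psi^2$. Rearranging,

$$g_km_{Ikj}+O(\varepsilon)\rho_I\ge\frac{t'-t}{\sqrt t}\cdot\frac\gamma{\psi^2-K^2}\ge\frac{t'-t}{\sqrt{t_1}}\cdot\frac{z-s}{2P}.$$

The last step bounds the convex function $\gamma/(\psi^2-K^2)$ by its tangent at $\psi=z$, using $z^2-K^2=2P$ and $\gamma z=P$.

Sum over the segments $I$ and the $P$ pairs $(k,j)$. The terms $g_km_{Ikj}$ add up to exactly $\rho(t_1)-\rho(t_0)$. Hence

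$$(1+O(\varepsilon))\big(\rho(t_1)-\rho(t_0)\big)\ge\frac{(t_1-t_0)(z-s)}{2\sqrt{t_1}}.$$

Since $t_1=e^\varepsilon t_0$, this gives $\bar\rho(t_1)\ge\bar\rho(t_0)+\varepsilon(z-z_0)/2-O(\varepsilon^2)$. Summing over level-$K$ segments,

$$\bar\rho(B)\ge\tfrac12(z-z_0)\log B-O(\varepsilon)>z_0,$$

which contradicts (8). ∎

Fix such an $\varepsilon$. Allocations form a compact set, on which cost and loss are continuous. So there are a finite set $\mathcal S$ of scenarios and a margin $\xi>0$ with the following property: every allocation admits a scenario in $\mathcal S$ with cost at most $1-2\xi$ and loss at least $z_0\sqrt{\text{deadline}}+2\xi$.

For $\ell>0$ and an integer $N\ge\ell^2$, form a *block* by giving query $(t,t']$ the rounds $\lfloor Nt\rfloor+1,\dots,\lfloor Nt'\rfloor$. Use the scale $\beta=\sqrt{\ell/(2N)}$.

**Lemma 5.** *Draw the scenario uniformly from $\mathcal S$. For all large $\ell$, uniformly in $N$ and the algorithm,*

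$$\Pr\big(R_n>c\sqrt{n\ell}\text{ for some }n\in[N,BN]\big)>e^{-\ell}.$$

*Proof.* Work under the reference law $\Pr_0$. The play counts divided by $N$ are within $O(1/N)$ of an allocation. The divergence between Bernoulli laws with means $1/2+\beta w$ and $1/2+\beta w'$ is $(2+o(1))\beta^2(w-w')^2$. For each $S\in\mathcal S$ we therefore have:

- $\log(d\Pr_0/d\Pr_S)$ equals $\ell(\text{cost}+o(1))$ plus a martingale of variance $O(\ell)$.
- The regret at the deadline, measured against the benchmark of $S$, equals $\sqrt{N\ell/2}\,(\text{loss}+o(1))$ plus a martingale of variance $O(N)$.

Let $\Omega_S$ be the event that the first quantity is at most $(1-\xi)\ell$ and the second is at least $\sqrt{N\ell/2}\,(z_0\sqrt{\text{deadline}}+\xi)$. Chebyshev's inequality gives $\Pr_0(\bigcup_S\Omega_S)\to1$. Changing measure, for large $\ell$,

$$\frac1{|\mathcal S|}\sum_S\Pr\nolimits_S(\Omega_S)\ge\frac{e^{-(1-\xi)\ell}}{2|\mathcal S|}>2e^{-\ell}.\qquad∎$$

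**Proof of Theorem 2.** Part (b) is Lemma 5 with $\ell=\log(1/\delta)$.

For (a), concatenate blocks $r=r_0,r_0+1,\dots$ with $N=r!$ and $\ell=\log r$. Use fresh queries and an independent scenario in each block. A dyadic period meets at most two blocks, so the width is at most twice the number of queries in a block.

Given the past, the event in Lemma 5 has probability at least $1/r$ in block $r$. By Lévy's conditional Borel–Cantelli lemma, it occurs infinitely often.

Block $r$ starts after $m=O((r-1)!)$ rounds. By Assumption 2, $R_n$ is a submartingale. Azuma's inequality then gives $R_m\ge-K\sqrt{m\log r}$ for all large $r$, almost surely. This is negligible against $\sqrt{r!\log r}$. Also $\log\log n\sim\log r$ for $n\in[r!,Br!]$. Hence the limit superior is at least $c$ almost surely. By Fubini's theorem, the same holds for some deterministic sequence of scenarios. ∎

### 4.2. One query

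In a stationary stochastic bandit, pseudo-regret can grow arbitrarily slowly almost surely [15]. The next result shows that drift in the click probabilities restores the iterated logarithm, even when the optimal list never changes. Its proof uses the idea behind Kakutani's theorem on equivalent product measures [16].

**Theorem 3.** *For every algorithm there is a deterministic sequence of click models for a single query such that, with probability at least $1/4$,*

$$\limsup\bar R_n/\sqrt{n\log\log n}\ge K/70.$$

So when $L=O(K)$, one query already attains the order of $\Lambda$.

*Proof.* Let $K'=\min\{K,\lfloor L/2\rfloor\}\ge K/3$. Split the items into groups $I_+$ and $I_-$, each of size at least $K'$. Only the first $K'$ slots receive clicks. In each round one fair coin is tossed for each group, and it decides the clicks on all items of that group.

Block $r\ge r_0$ has $T=2^r$ rounds. Under $\Pr_\pm$, it is independently *active* with probability $\epsilon_r=r^{-3/4}$. In an active block the coin of $I_\pm$ has mean $1/2+\Delta$, where $\Delta^2=(\log r)/(64T)$. Take attractiveness to be the coin mean. Then Assumptions 1–4 hold with a fixed optimal action. Under $\Pr_0$ no block is active.

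Let $\mathcal L_r^\pm$ be the likelihood ratio of the observations in block $r$, active against inactive. Under $\Pr_0$ and given the past,

$$E(\mathcal L_r^\pm)^2\le(1+4\Delta^2)^T\le r^{1/16},\qquad E(\mathcal L_r^\pm)^{-1}\le(1-4\Delta^2)^{-T}\le r^{1/8}.$$

The density of the observations under $\Pr_\pm$ is $\prod_r(1+\epsilon_r(\mathcal L_r^\pm-1))$. Its second moment is at most $\prod_r(1+r^{-3/2+1/16})$. For large $r_0$, the laws of the entire observation sequence under $\Pr_\pm$ and $\Pr_0$ are therefore within $1/4$ in total variation.

Let $\Omega_r^\pm$ be the event that at least half of the $K'T$ relevant displays in block $r$ come from outside $I_\pm$. One of these two events always occurs. Moreover, both likelihood ratios are at least $r^{-1/4}$ with conditional probability at least $1-2r^{-1/8}$. Thus, $\Pr_0$-almost surely, at least one of the two series

$$\sum_r\epsilon_r\min\{\mathcal L_r^\pm,1\}\mathbf 1\{\Omega_r^\pm\}$$

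diverges. For one sign, say $+$, divergence has $\Pr_0$-probability at least $1/2$, and hence $\Pr_+$-probability at least $1/4$.

Given all observations, the blocks are independently active, with probabilities

$$\frac{\epsilon_r\mathcal L_r^+}{1-\epsilon_r+\epsilon_r\mathcal L_r^+}\ge\epsilon_r\min\{\mathcal L_r^+,1\}.$$

On the divergence event, infinitely many active blocks therefore satisfy $\Omega_r^+$. Each ends by time $2T$ and contributes at least $K'T\Delta/2\ge(K/48)\sqrt{T\log r}$ to the nondecreasing process $\bar R$. Fubini's theorem supplies a deterministic activity pattern. ∎

### 4.3. One slot and arbitrary rewards

Now take one slot and one query, and drop the fixed order. An adaptive adversary chooses rewards $x_{ti}\in[0,1]$, and the regret is $R_n^*=\max_i\sum_{t\le n}(x_{ti}-x_{tA_t})$. In Section 3, the decreasing sequence $\lambda_t$ doubled the contribution of $P$. Here a self-normalized bonus avoids that factor.

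**Theorem 4.** *Some algorithm satisfies*

$$\limsup R_n^*/\sqrt{n\log\log n}\le\sqrt{(L-1)/2}$$

*almost surely against every adaptive adversary. No algorithm achieves a smaller constant against all deterministic sequences of binary rewards.*

*Proof of the upper bound.* Implied constants may depend on $L$. Put

$$y_{ti}=2x_{ti}-1,\qquad \nu=\sqrt{L/(L-1)},\qquad \phi(v)=\sqrt{2v\log\log v},\qquad V_{0i}=16.$$

Draw $A_t$ from $p_t$, where

$$q_{ti}\propto\exp\Big(t^{-1/2}\sum_{s<t}g_{si}\Big),\qquad p_{ti}\propto\max\{q_{ti},V_{t-1,i}^{-1/3}\},\qquad V_{ti}=V_{t-1,i}+1/p_{ti},$$

$$\hat y_{ti}=y_{ti}\mathbf 1\{A_t=i\}/p_{ti},\qquad g_{ti}=\hat y_{ti}+\nu\big(\phi(V_{ti})-\phi(V_{t-1,i})\big).$$

We have $1/p_{ti}\le LV_{t-1,i}^{1/3}$. It follows that $t\le V_{ti}=O(t^{3/2})$, that $1/p_{ti}=O(\sqrt t)$, and that the increments of $\phi(V_{ti})$ are bounded. Also $q_{ti}/p_{ti}\le1+Lt^{-1/3}$.

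Whenever $q_{ti}<V_{t-1,i}^{-1/3}$, we have $1/p_{ti}\ge V_{t-1,i}^{1/3}$, and so $V_{t-1,i}^{-1/3}=O(V_{ti}^{1/3}-V_{t-1,i}^{1/3})$. Telescoping gives $\sum_{t\le n}\|p_t-q_t\|_1=O(\sqrt n)$.

Exponential weights with decreasing rates [14] gives

$$\sum_{t\le n}(g_{ti}-q_t\cdot g_t)\le O(\sqrt n)+O\Big(\sum_{t\le n}t^{-1/2}\,q_t\cdot g_t^2\Big).$$

The variables $t^{-1/2}q_t\cdot g_t^2$ and $|(q_t-p_t)\cdot\hat y_t|$ are bounded and nonnegative. Their conditional means sum to $O(\sqrt n)$, so their sums are $O(\sqrt n)$ almost surely. Write $S_{ni}=\sum_{t\le n}(y_{ti}-\hat y_{ti})$. Since $p_t\cdot\hat y_t=y_{tA_t}$,

$$\sum_{t\le n}(y_{ti}-y_{tA_t})\le S_{ni}-\nu\phi(V_{ni})+\nu\sum_{t\le n}\sum_jq_{tj}\big(\phi(V_{tj})-\phi(V_{t-1,j})\big)+O(\sqrt n).\tag{9}$$

By Cauchy–Schwarz, $1/V_{tj}\le t^{-2}\sum_{s\le t}p_{sj}$. Thus $\sum_j1/V_{tj}\le1/t$ and $\sum_jV_{tj}^{-1/2}\le\sqrt{L/t}$ on every path. Since $\phi'(v)\sim\sqrt{(\log\log v)/(2v)}$, the double sum in (9) is at most $(\sqrt L+o(1))\phi(n)$.

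Fix $1<\kappa<\nu^2$. The process $U_n=V_{ni}-n/\kappa$ is predictable and increasing, and is comparable to $V_{ni}$. It dominates the predictable variance of $S_{ni}$, whose increments are at most $1/p_{ti}-1$.

Freedman's inequality [17] bounds by $\exp(-x^2/(2v+2bx/3))$ the probability that a martingale with increments at most $b$ reaches $x$ while its predictable variance is at most $v$. Choose $\vartheta>1$ with $\vartheta^3<\kappa$. Stop $S_{ni}$ before $U_n$ exceeds $v=\vartheta^m$, and take $b=O(v^{1/3})$ and $x=\vartheta\sqrt{2v\log m}$. The resulting probabilities $m^{-\vartheta^2+o(1)}$ are summable. Almost surely, for large $n$,

$$S_{ni}\le\sqrt{2(\kappa V_{ni}-n)\log\log n}\le\nu\phi(V_{ni})-\sqrt{\nu^2/\kappa-1}\;\phi(n).$$

The second step is the Cauchy–Schwarz bound $\sqrt{\kappa V-n}+\sqrt{(\nu^2/\kappa-1)n}\le\nu\sqrt V$. Substituting into (9) and letting $\kappa\downarrow1$,

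$$\limsup 2R_n^*/\phi(n)\le\nu\sqrt L-\sqrt{\nu^2-1}=\sqrt{L-1}.$$

*Proof of the lower bound.* Fix $0<\kappa<1$. Block $r\ge r_0$ has length $T=r!$. Define $d>0$ by $d^2=2\kappa L^2\log r/((L-1)T)$. In each block choose an arm $i$ uniformly, and draw independent signs $y_{tj}$. Their mean is $d(1-1/L)$ for $j=i$ and $0$ otherwise. Given the past, call this law $\Pr_i$.

Let $\Pr_i'$ be the law under which $y_{ti}$ instead has mean $0$ when $i$ is played and mean $d$ when it is not. The observations have the same law under every $\Pr_i'$. If $N_i$ counts plays of $i$ in the block, then $\sum_i\Pr_i'(N_i\le T/L)\ge1$.

On $\{N_i\le T/L\}$, the compensator of $\log(d\Pr_i'/d\Pr_i)$ under $\Pr_i'$ is

$$(1+o(1))\frac{d^2}2\Big[N_i\Big(1-\frac1L\Big)^2+\frac{T-N_i}{L^2}\Big]\le(\kappa+o(1))\log r.$$

The compensator of the block's regret against $i$ is $(T-N_i)d/2\ge\sqrt{\kappa(L-1)T(\log r)/2}$. The two martingale parts have variances $O(\log r)$ and $O(T)$.

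Apply Chebyshev's inequality and change measure as in Lemma 5. With conditional probability at least $r^{-\kappa-o(1)}$, the block's regret against some arm is at least $(1-o(1))\sqrt{\kappa(L-1)T(\log r)/2}$. This therefore happens infinitely often.

By Azuma's inequality and the size of $d$, the earlier blocks almost surely contribute $O(\sqrt{(r-1)!\log r})$ in absolute value against each arm. This is negligible. Fubini's theorem gives a deterministic reward sequence, and $\kappa<1$ was arbitrary. ∎

## 5. Conclusion

Over query streams of bounded width, the minimax almost-sure regret in the general click model is $\sqrt{K(L-1/2)\,n\log\log n}$. In the identity $2\Lambda^2=K^2+2P$, the term $K^2$ comes from dependent clicks. The term $2P$ comes from checking whether each item deserves each higher slot.

The constant is exact as a supremum over the width. We have not determined it for a fixed width, or for one drifting query. We also do not claim that the second term in (2) is optimal. Finally, SlotRank keeps a weight for every list, and it remains open whether a polynomial-time algorithm attains $\Lambda$.
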